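# The minimax exponent for estimating the covariance of the limit empirical process under association, and uniform rates for two-dimensional distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strictly stationary associated sequence with a bounded marginal density and $\mathrm{Cov}(X_1,X_{k+1})=O(k^{-r})$, $r>2$. We show that the histogram estimator of the distribution function of $(X_1,X_{k+1})$ converges almost surely at the rate $\sqrt{\log n/n}$, uniformly in its arguments and in $k\le n^a$, $a<1/2$. We then find the best exponent for estimating the covariance function of the limit empirical process. A multiscale estimator, which uses the value of $r$, has almost sure uniform error $O(n^{-\rho+\varepsilon})$ for every $\varepsilon>0$, where $\rho=\min\{(r-2)/2,(r-1)/(2r-1)\}$. No estimator improves on $n^{-\rho}$ over the whole class, even at a single point. For $r\ge3$, the best exponent of the usual truncated series is only $(r-2)/(2r-2)$.

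**Keywords:** association, empirical process, histogram estimator, long-run covariance, minimax rate.

**AMS Classification:** 62G20, 62G30, 62C20, 60F15.

## 1 Introduction, assumptions and definitions

Let $X_n$, $n\ge1$, be strictly stationary with marginal distribution function $F$, and let $F_n$ be the empirical distribution function. Put $F^{(k)}(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)$ and $\varphi_k(s,t)=F^{(k)}(s,t)-F(s)F(t)$. When the $\varphi_k$ are summable, the covariance function of $\sqrt n(F_n-F)$ converges to
$$\Gamma(s,t)=F(s\wedge t)-F(s)F(t)+\Sigma(s,t)+\Sigma(t,s),\qquad \Sigma=\sum_{k\ge1}\varphi_k. \tag{1}$$
This function has to be estimated before the Gaussian limit of the empirical process can be used for inference.

We deal with sequences that are associated in the sense of Esary, Proschan and Walkup [5]: any two bounded, coordinatewise nondecreasing functions of finitely many of the variables have nonnegative covariance. Weak convergence of the uniform empirical process under $\mathrm{Cov}(X_1,X_{k+1})=O(k^{-r})$ was proved by Yu [15], Shao and Yu [13] and Louhichi [10], the last for $r>4$. Demichev [4] reached $r>(5+\sqrt{17})/4$ under an additional monotonicity condition.

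The natural estimators are
$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}\mathbf 1\{X_i\le s,X_{i+k}\le t\},\qquad \widehat\Sigma_{q,n}=\sum_{k=1}^q\widehat\varphi_{k,n}, \tag{2}$$
where $\widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-F_n(s)F_n(t)$. Henriques and Oliveira proved the consistency of $\widehat F_{k,n}$ in [6]. In [7], which is our starting point, they obtained for geometrically decreasing covariances the pointwise almost sure rates $n^{-a}$, $a<1/3$, for $\widehat F_{k,n}$, and the pointwise strong consistency of $\widehat\Sigma_{q_n,n}$. The hypothesis of [7] fails for every polynomial decrease. Their later article [8] gives uniform strong rates for the same estimators, for geometric and for suitable polynomial decrease. We know of no earlier lower bound for the estimation of $\Gamma$ in this setting.

We work under the following conditions, with $B\ge2$ and, unless stated otherwise, $r>2$.

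**Assumptions**

**(A1)** The sequence is associated, strictly stationary and square integrable, and $X_1$ has a density bounded by $B$.

**(A2)** $\mathrm{Cov}(X_1,X_{k+1})\le Bk^{-r}$ for all $k\ge1$.

Let $\mathcal P(r,B)$ be the class of laws satisfying (A1) and (A2). Our main result is that the minimax exponent for estimating $\Gamma$ on this class, in the supremum norm, is
$$\rho=\min\Big\{\frac{r-2}2,\ \frac{r-1}{2r-1}\Big\}. \tag{3}$$
The two branches meet at $r=(7+\sqrt{17})/4\approx2.78$. The upper bound is Theorem 3 and the lower bound is Theorem 4(a). They differ by a factor $n^\varepsilon$ with $\varepsilon$ arbitrary, which we do not remove.

Theorems 1 and 2 give uniform rates for the estimators (2) for all $r>2$. Theorem 4(b) shows that, for $r\ge3$, no deterministic choice of $q$ lets $\widehat\Sigma_{q,n}$ reach the exponent $\rho$. The reason is that $\varphi_k$ can be of order $k^{-r/2}$, but only through features of small width. Narrow features are estimated with little noise, so they should be summed over more lags than wide ones.

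To define an estimator that does this, set
$$\alpha=\min(r,3),\qquad \beta=2-4/\alpha,\qquad \gamma=1-\alpha/4. \tag{4}$$
Consider the ramps $\chi_{s,\delta}(x)=\int_0^1\mathbf 1\{x\le s+\delta z\}\,dz$. Let $\Delta_{s,0}=\chi_{s,1}$ and $\Delta_{s,j}=\chi_{s,2^{-j}}-\chi_{s,2^{1-j}}$ for $j\ge1$. For $k\le n'=\lfloor n/2\rfloor$, put
$$\widetilde\varphi_{k,n}(f,g)=\frac1{n'}\sum_{i=1}^{n'}\Big(f(X_i)-\int f\,dF_n\Big)\Big(g(X_{i+k})-\int g\,dF_n\Big).$$
With $j_n=\lfloor2\log_2n\rfloor$, define
$$q_{ij}=\Big\lfloor\min\big\{n/2,\ n^{1-2\rho}2^{\beta(i+j)},\ n^{1-\rho}2^{\beta\min(i,j)}\big\}\Big\rfloor, \tag{5}$$
$$\widetilde\Sigma_n(s,t)=\sum_{i,j=0}^{j_n}\ \sum_{k=1}^{q_{ij}}\widetilde\varphi_{k,n}(\Delta_{s,i},\Delta_{t,j}). \tag{6}$$
The estimator $\widetilde\Gamma_n$ is obtained from (1) by replacing $F$ with $F_n$ and $\Sigma$ with $\widetilde\Sigma_n$. Ordering tensor products by $i+j$ is the hyperbolic cross idea of approximation theory (see Smolyak [14]).

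## 2 Notation and preliminary results

Throughout, $n\ge2$. Positive constants $C,c$ may change from line to line. They depend only on $r$, $B$ and auxiliary exponents such as $\varepsilon$, so all bounds are uniform on $\mathcal P(r,B)$. Note that $1\le4\gamma<2$.

For square integrable associated variables $Y_i$, and functions $\Phi,\Psi$ of finitely many of them with coordinatewise Lipschitz constants $L_i,L'_j$,
$$|\mathrm{Cov}(\Phi,\Psi)|\le\sum_{i,j}L_iL'_j\,\mathrm{Cov}(Y_i,Y_j); \tag{7}$$
see [2, Theorem 1.5.3]. The variables $U_i=F(X_i)$ are associated and uniform on $[0,1]$, and (7) gives $\mathrm{Cov}(U_1,U_{k+1})\le Ck^{-r}\le Ck^{-\alpha}$. Almost surely, $\mathbf 1\{X_i\le s\}=\mathbf 1\{U_i\le F(s)\}$ for all $i$ and $s$.

The first lemma is essentially due to Demichev [3]. We include a short proof.

**Lemma 1** *For $k\ge1$, $\phi_k:=\sup_{s,t}|\varphi_k(s,t)|\le Ck^{-r/2}\log(2k)$.*

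**Proof:** We work with the $U_i$. For $j\ge0$ let $f_j=\chi_{s,2^{-j}}$ and $g_j=\chi_{t-2^{-j},2^{-j}}$, and put $f_{-1}=1$, $g_{-1}=0$. The functions $a_j=f_{j-1}-f_j$ and $b_j=g_j-g_{j-1}$ are nonnegative, with means at most $C2^{-j}$ and Lipschitz constants at most $C2^j$. Moreover,
$$0\le\varphi_k(s,t)=-\sum_{i,j\ge0}\mathrm{Cov}(a_i(U_1),b_j(U_{k+1})).$$
Each term, with its minus sign, is at most the product of the means. Using also (7), the sum is at most $C\sum_{m\ge0}(m+1)\min(2^{-m},2^mk^{-r})$, which gives the claim. ■

Under (A2), deviation probabilities are only polynomially small, so a union bound over a fine grid is too costly. The next lemma avoids it by alternating small unions with a version of the first passage argument of Hoffmann-Jørgensen [9]. Intervals of indices are sets of consecutive integers.

**Lemma 2** *Let $0<\varepsilon<1$, $d\ge1$, and let $\Theta$ be a set with at most $n^d$ elements. Divide $I=[1,\nu p]$ into consecutive blocks $I_1,\dots,I_\nu$ of length $p$. For $\theta\in\Theta$ and each union $J$ of consecutive blocks, let $M_J(\theta)\ge0$ be a function of the $U_i$, $\min J\le i\le\max J+p$, that is $L$-Lipschitz in each of them. Suppose that $M_J(\theta)$ increases with $J$ and is subadditive over adjacent intervals.*

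*If $x>0$ and $\mathrm P(M_I(\theta)>x)\le n^{-\varepsilon}$ for every $\theta$, then $\mathrm P(\max_\theta M_I(\theta)>Cx)\le Cn^\varepsilon\eta$, where*
$$\eta=\sum_{b=1}^\nu\mathrm P\Big(\max_\theta M_{I_b}(\theta)>x\Big)+\frac{(\nu-1)L^2p^{2-\alpha}}{x^2}+n^{-d}.$$

**Proof:** For a subset $\mathcal T\subset\Theta$, let $M_J=\max_{\theta\in\mathcal T}M_J(\theta)$, $M_\emptyset=0$ and $\pi(y)=\mathrm P(M_I>y)$. We first show that, with $C_0$ independent of $\mathcal T$,
$$\pi(7y)\le\pi(y)^2+C_0\eta,\qquad y\ge x. \tag{8}$$
Let $h(m)=\min\{1,(m/y-1)_+\}$, $G_b=h(M_{I_1\cup\dots\cup I_b})$ and $H_b=h(M_{I_{b+3}\cup\dots\cup I_\nu})$. Suppose that $M_I>7y$ and that $M_{I_b}\le x$ for all $b$. If $\tau$ is the first index with $G_\tau=1$, subadditivity gives $H_b=1$ for all $b\le\tau$. So the nonnegative variable $\sum_b(G_b-G_{b-1})H_b$ is at least $1$ on this event.

Now $\sum_b\mathrm E(G_b-G_{b-1})\,\mathrm EH_b\le\pi(y)^2$. By (7), the covariance of $G_b-G_{b-1}$ and $H_b$ is at most
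$$CL^2y^{-2}\sum_{k>p}k^{1-\alpha}\le CL^2x^{-2}p^{2-\alpha},$$
and it vanishes for $b=\nu$. This proves (8).

We may assume $n^{\varepsilon/2}\ge4$ and $C_0\eta\le n^{-\varepsilon}/2$, since otherwise the lemma is trivial. Let $D=\lfloor n^{\varepsilon/2}/2\rfloor$, so that $D\ge n^{\varepsilon/6}$. Suppose that $\pi(7^jx)\le n^{-\varepsilon}$ for all subsets with at most $D^j$ elements, as is the case for $j=0$. A subset with at most $D^{j+1}$ elements then has $\pi(7^jx)\le n^{-\varepsilon/2}/2$, and (8) gives $\pi(7^{j+1}x)\le n^{-\varepsilon}$.

After $\lceil6d/\varepsilon\rceil$ steps this covers $\mathcal T=\Theta$. From then on, (8) gives $\pi(7y)\le n^{-\varepsilon}\pi(y)+C_0\eta$. A further $\lceil d/\varepsilon\rceil$ steps bring the probability below $n^{-d}+2C_0\eta$. ■

We next study sums of functions with small support. For $f$ on $[0,1]$, write $\bar f=f-\int_0^1f$ and
$$S_I(f)=\sum_{i\in I}\bar f(U_i),\qquad \Omega_I(f)=\max\Big(\sum_jS_{J_j}(f)^2\Big)^{1/2},$$
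where the maximum is over families of disjoint subintervals $J_j$ of $I$. The functional $\Omega_I$ is increasing and subadditive in $I$, and $1$-Lipschitz in each summand. Splitting each $J_j$ into $O(\log(2|I|))$ dyadic intervals gives the Rademacher–Menshov bound, valid for any sequence of summands:
$$\mathrm ES_J^2\le v|J|\ \text{ for all intervals }J\subset I\quad\Longrightarrow\quad\mathrm E\Omega_I^2\le Cv|I|\log^2(2|I|). \tag{9}$$

Call $\delta$ dyadic if $\delta\in\{1,\frac12,\frac14,\dots\}$. For such $\delta$, let $\mathcal H_\delta$ consist of the hat functions $(1-|x/\delta-m|)_+$, $m=0,\dots,1/\delta$. Set
$$\Omega_\ell(\delta)=\max_{f\in\mathcal H_\delta}\Omega_{[1,\ell]}(f),\qquad \Omega^*_\ell(\delta)=\sup_{|A|\le\delta}\Omega_{[1,\ell]}(\mathbf 1_A),$$
where $A$ ranges over subintervals of $[0,1]$. For any $\delta>0$, let $N_\ell(\delta)$ be the largest number of the variables $U_1,\dots,U_\ell$ lying in an interval of length $2\delta$. The hats sum to one, so for dyadic $\delta$,
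$$\Omega_\ell(\delta)\le N_\ell(\delta)+\ell\delta,\qquad N_\ell(\delta)\le4\big(\Omega_\ell(\delta)+\ell\delta\big). \tag{10}$$

Let $\delta_*$ be the dyadic number in $[n^{-3},2n^{-3})$. If $\delta\ge\delta_*$ is dyadic and $|A|\le\delta$, then
$$\mathbf 1_A=\sum_hc_hh+e,\qquad |c_h|\le1,\qquad\sum_{i\le\ell}|\bar e(U_i)|\le2N_\ell(\delta_*)+4\ell\delta_*, \tag{11}$$
with at most two hats $h$ from each $\mathcal H_{\delta'}$, $\delta_*\le\delta'\le\delta$. To see this, telescope the piecewise linear interpolants of $\mathbf 1_A$ on the successive dyadic grids. The remainder satisfies $|e|\le1$ and vanishes at distance more than $\delta_*$ from the endpoints of $A$.

For a nonnegative variable $Z$, possibly depending on $n$ and other parameters, we write:

- $Z\lhd(a,b)$ if, for every $\varepsilon>0$, $\mathrm P(Z>z)\le Cn^\varepsilon(b/z)^4$ for all $z\ge Cn^\varepsilon a$;
- $Z\prec a$ if, for every $\varepsilon>0$, $\mathrm P(Z>n^\varepsilon a)\le Cn^{-c}$.

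Both relations survive sums of $O(\log^Cn)$ terms and the replacement of $n$ by a constant multiple. Bounds of the second kind can be multiplied. It suffices to check $Z\lhd(a,b)$ for $z\ge Cn^\varepsilon(a+b)$, and this relation implies $Z\prec a+b$. If in addition $Z\le Cn$ and $b\ge1$, integration of the tail gives
$$\mathrm E[Z^4;\,Z>Cn^\varepsilon a]\le Cn^{2\varepsilon}b^4. \tag{12}$$

**Lemma 3** *For $\ell\le n$ and dyadic $\delta\ge n^{-3}$,*
$$N_\ell(\delta)\lhd(\ell\delta,\ell^\gamma),\qquad \Omega_\ell(\delta)+\Omega^*_\ell(\delta)\lhd\big(\sqrt{\ell\delta^\beta},\ell^\gamma\big).$$

**Proof:** Let $v(\delta)=\max_{f\in\mathcal H_\delta}\sum_{k\in\mathbb Z}|\mathrm{Cov}(f(U_1),f(U_{1+|k|}))|$. Suppose that $1\le p\le\ell\le n$, $x\ge2p\delta$ and $x^2\ge n^{2\varepsilon}\ell v(\delta)$. Then
$$\mathrm P(\Omega_\ell(\delta)>Cx)\le Cn^\varepsilon\Big(\frac\ell p\,\mathrm P(N_p(\delta)>x/2)+\frac{\ell p^{1-\alpha}}{\delta^2x^2}\Big). \tag{13}$$
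Indeed, we may assume $x\le\ell$. Apply Lemma 2, at a constant multiple of $x$, to $M_J(f)=\Omega_J(f)$, $f\in\mathcal H_\delta$, with $L=1/\delta$, $\nu=\lceil\ell/p\rceil$ and $d=4$. Its hypothesis follows from (9), the single blocks are bounded by (10), and $n^{-4}$ is absorbed by the last term.

For $\gamma\le\mu\le1$, let $\mathbf P(\mu)$ be the statement that $N_\ell(\delta)\lhd(\ell\delta+\ell^\mu,\ell^\gamma)$ for all $\ell\le n$ and $\delta>0$. Clearly $\mathbf P(1)$ holds. We improve the bounds on $v$ and on $N_\ell$ in turn.

*Step 1: $\mathbf P(\mu)$ implies, for every $\varepsilon>0$,*
$$v(\delta)\le C\delta^{\kappa-\varepsilon},\qquad\kappa=1-\frac{3\mu}{\mu+\alpha-1}. \tag{14}$$
Take $p=\lceil\delta^{-3/(\mu+\alpha-1)}\rceil$. Since $4\mu\ge4-\alpha$,
$$p\delta\le2p^\mu,\qquad p^{4\gamma-2\mu}\le p^{1+\mu}\delta,\qquad p^{1-\alpha}\delta^{-2}\le p^\mu\delta.$$
For $f\in\mathcal H_\delta$, the variable $Z=\sum_{i\le p}f(U_i)$ satisfies $Z\le N_p(\delta)$ and $\mathrm EZ\le p\delta$. By $\mathbf P(\mu)$ with $n=2p$, and by (12),
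$$\mathrm EZ^2\le Cp^{\mu+\varepsilon}\mathrm EZ+Cp^{4\gamma-2\mu+2\varepsilon}\le Cp^{1+\mu+2\varepsilon}\delta.$$
As $f\ge0$, the lags $|k|\le p/2$ contribute at most $2\mathrm EZ^2/p+2p\delta^2$ to $v(\delta)$. By (7), the other lags contribute at most $Cp^{1-\alpha}\delta^{-2}$. Hence $v(\delta)\le Cp^{\mu+2\varepsilon}\delta$, which gives (14).

*Step 2: (14) implies $\mathbf P(\mu')$, where $\mu'=(1-\kappa)/(2-\kappa)$.* Fix an integer $m\ge2$, put $\varepsilon=m^{-2}$, and let $\ell\delta+\ell^{\mu'}\le z\le\ell$; larger $z$ are trivial. For $0\le j\le m$, let $\ell_j=\lceil\ell^{j/m}\rceil$, and let $\delta_j$ be the least dyadic number not below $\min(1,z/\ell_j)$. We claim that
$$\mathrm P\big(N_{\ell_j}(\delta_j)>C_jn^{1/m}z\big)\le C_jn^{2/m+j\varepsilon}\ell_j^{4\gamma}z^{-4}.$$
This is trivial when $\ell_j\le z$, in particular for $j=0$. Otherwise $z\le\ell_j\delta_j\le2z$, and
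$$\ell_jv(\delta_j)\le Cn^\varepsilon\ell_j^{1-\kappa}z^\kappa\le Cn^\varepsilon z^2.$$
So (13) applies to $\ell_j$ and $\delta_j$, with $p=\ell_{j-1}$ and $x=Cn^{1/m}z$. The first term in its parentheses is bounded by the induction hypothesis, since $\delta_j\le\delta_{j-1}$ and $4\gamma\ge1$. The second is at most $Cn^{2/m}\ell_j^{4\gamma}z^{-4}$. With (10), this proves the claim. Since $\delta\le\delta_m$ and $m$ is arbitrary, $\mathbf P(\mu')$ follows.

*Step 3: iteration.* We have
$$\frac1{\mu'}=\frac43+\frac{\alpha-1}3\cdot\frac1\mu.$$
This is a contraction in $1/\mu$ with fixed point $1/\gamma$. Starting from $\mu=1$, we obtain $\mathbf P(\mu)$ for a sequence $\mu\downarrow\gamma$. The arbitrary factor $n^\varepsilon$ in the definition of $\lhd$ then gives $\mathbf P(\gamma)$, which contains the first assertion. Step 1 now gives (14) with $\kappa=\beta$.

*Step 4: the bounds for $\Omega_\ell$ and $\Omega^*_\ell$.* Let $z\ge\sqrt{\ell\delta^\beta}+\ell^\gamma$. If $z\ge\ell\delta$, the required bound for $\mathrm P(\Omega_\ell(\delta)>Cn^{2\varepsilon}z)$ follows from (10) and the first assertion. Otherwise apply (13) with $p=\lceil z/\delta\rceil$ and $x=Cn^{2\varepsilon}z$. Both terms in the parentheses are at most $Cn^\varepsilon\ell p^{3-\alpha}z^{-4}\le Cn^\varepsilon\ell^{4\gamma}z^{-4}$. This settles $\Omega_\ell$, and (11) transfers the bound to $\Omega^*_\ell$. ■

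Cover $[1,2n]$ by $O(n/q)$ overlapping windows of length $2q$. Since $(n/q)q^{4\gamma}\le n^{4\gamma}$ for $q\le n$, Lemma 3 gives
$$\sup_f\ \max_{I\subset[1,2n],\,|I|\le q}|S_I(f)|\prec\sqrt{q\delta^\beta}+n^\gamma, \tag{15}$$
where $f$ ranges over $\mathcal H_\delta$ and the indicators of intervals of length at most $\delta$.

We turn to the bilinear sums
$$R_{I,m}(f,g)=\sum_{i\in I}\sum_{k=1}^m\bar f(U_i)\bar g(U_{i+k}).$$
If the interval $J$ contains $I$ and $I+m$, then
$$|R_{I,m}(f,g)|\le\min\Big\{\Omega_J(f)\sum_{i\in J}|\bar g(U_i)|,\ \ \Omega_J(g)\sum_{i\in J}|\bar f(U_i)|,\ \ C\log(2|J|)\,\Omega_J(f)\Omega_J(g)\Big\}. \tag{16}$$
The first two bounds are immediate. For the third, let $G_i=S_{[1,i]}(g)$ and $T_a(I)=\sum_{i\in I}\bar f(U_i)(G_{i+a}-G_{\min I+a})$. Then
$$R_{I,m}=T_m(I)-T_0(I)+S_I(f)(G_{\min I+m}-G_{\min I}).$$
Bisecting $I$ into $I'$ and $I''$ gives $T_a(I)=T_a(I')+T_a(I'')+S_{I''}(f)S_{I'+a+1}(g)$. Iterate, and apply the Cauchy–Schwarz inequality within each generation.

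**Lemma 4** *Let $1\le q\le n$ and let $\delta_1,\delta_2\ge n^{-3}$ be dyadic. Then*
$$\sup\big|R_{I,m}(\mathbf 1_A,\mathbf 1_{A'})-\mathrm ER_{I,m}(\mathbf 1_A,\mathbf 1_{A'})\big|\prec u:=\sqrt{nq(\delta_1\delta_2)^\beta}+n^\gamma\sqrt{q(\delta_1\vee\delta_2)^\beta}+n^{2\gamma},$$
*where the supremum is over $m\le q$ and intervals $I\subset[1,n]$, $|A|\le\delta_1$, $|A'|\le\delta_2$.*

**Proof:** Expand the indicators by (11). Lemma 3 gives $\sum_{i\le2n}|\bar e(U_i)|\prec n^\gamma$, uniformly over the remainders $e$. By (15), the terms involving a remainder are therefore $\prec u$, and their expectations are $O(nq\delta_*)=O(1)$. Since $u$ increases with $\delta_1$ and $\delta_2$, it remains to treat $f\in\mathcal H_{\delta_1}$ and $g\in\mathcal H_{\delta_2}$. The parameter $\theta=(f,g,m)$ then takes at most $n^9$ values.

*Splitting by amplitude.* Let $I_b=((b-1)q,bq]$ and
$$x_b=\max_{f\in\mathcal H_{\delta_1}}\Omega_{I_b\cup I_{b+1}}(f),\qquad y_b=\max_{g\in\mathcal H_{\delta_2}}\Omega_{I_b\cup I_{b+1}}(g).$$
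Fix $\varepsilon>0$. In this proof, $\lesssim$ means inequality up to a factor $Cn^{C'\varepsilon}$, with $C'$ absolute. Put $\lambda_i=Cn^\varepsilon\sqrt{q\delta_i^\beta}$, with $C\ge1$ so large that the tail bounds of Lemma 3 apply to $x_b$ above $\lambda_1$ and to $y_b$ above $\lambda_2$.

For $i=1,2$, take a partition of unity on $[0,\infty)$ by nonnegative functions $\psi^i_T$, $T\in\{\lambda_i,2\lambda_i,4\lambda_i,\dots\}$. Choose $\psi^i_T$ to be $(2/T)$-Lipschitz, with support in $[0,2T]$ for $T=\lambda_i$ and in $[T/2,2T]$ otherwise. Only $O(\log^2n)$ pairs $(T_1,T_2)$ contribute. So it suffices to consider, for a fixed pair,
$$\xi_I(\theta)=\sum_b\psi^1_{T_1}(x_b)\,\psi^2_{T_2}(y_b)\,R_{I\cap I_b,m}(f,g).$$

Suppose that $T_1/\delta_2\ge T_2/\delta_1$. The other case is identical with the roles exchanged, because (16) is symmetric. Each $U_i$ enters at most two terms of $\xi_I$. The partial derivatives of $R_{I\cap I_b,m}$ are bounded by $x_b/\delta_2+y_b/\delta_1$, and those of $x_b$ and $y_b$ by $1/\delta_1$ and $1/\delta_2$. With the third bound in (16), this shows that $\xi_I$ is Lipschitz in each variable with constant $L=C(\log n)T_1/\delta_2$.

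*Choice of blocks.* Set
$$p^*=\begin{cases}\delta_2^{-4/\alpha},&T_1=\lambda_1,\\ \max\{\delta_2^{-4/\alpha},\,T_1/\delta_2\},&T_1>\lambda_1.\end{cases}$$
Let $p$ be the least multiple of $q$ with $p\ge\min(p^*,n)$, and let $\nu=\lceil n/p\rceil$. Then $p\le2n$, and $p\ge p^*$ unless $\nu=1$. Put
$$\mathcal E=\max_\theta\max_{I\subset[1,p]}|\xi_I(\theta)|,\qquad\sigma^2=\nu\,\mathrm E\mathcal E^2+(\nu-1)L^2p^{2-\alpha}, \tag{17}$$
and $M_J(\theta)=\max_{I\subset J}|\xi_I(\theta)-\mathrm E\xi_I(\theta)|$.

If $J$ consists of $j\le\nu$ consecutive blocks of length $p$, then $\mathrm{Var}\,\xi_J\le Cj\sigma^2/\nu$. This follows from the Cauchy–Schwarz inequality for blocks whose indices differ by at most two, and from (7) for the others. By (9), with the incomplete end blocks bounded by copies of $\mathcal E+\mathrm E\mathcal E$, we get $\mathrm EM_{[1,\nu p]}(\theta)^2\le C\sigma^2\log^2n$. Apply Lemma 2 with an arbitrary small exponent $\varepsilon'$ and $x=Cn^{\varepsilon'}\sigma$. Chebyshev's inequality gives $\eta\le Cn^{-2\varepsilon'}$. Hence $\max_\theta M_{[1,\nu p]}(\theta)\prec\sigma$, and it remains to prove $\sigma^2\lesssim u^2$.

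*The envelope.* Define a variable $Y$ and a number $w$ as follows.

- If $q\ge p^*$, so that $p=q$, let $Y=y_1$ and $w=\sqrt{q\delta_2^\beta}$.
- If $q<p^*$, so that $p\le2p^*$, let $Y=N_{2p}(\delta_2)+2p\delta_2$ and $w=p\delta_2$.

In both cases $Y\lhd(w,p^\gamma)$. Let $G$ be the event that $\psi^1_{T_1}(x_b)\ne0$ for some $b\le p/q$. The third bound of (16) in the first case, and the first bound in the second, give $\mathcal E\lesssim T_1Y\mathbf 1_G$. By (12),
$$\mathrm E\mathcal E^2\lesssim T_1^2\big(w^2\,\mathrm P(G)+p^{2\gamma}\,\mathrm P(G)^{1/2}\big). \tag{18}$$

*The case $T_1=\lambda_1$.* Here $T_1^2\lesssim q\delta_1^\beta$ and $w^2\le2p\delta_2^\beta$. If $p\ge p^*$, then $p^{2\gamma}\le p\delta_2^\beta$ and $p^{1-\alpha}\delta_2^{-2}\le\delta_2^\beta$. So (17) and (18) give $\sigma^2\lesssim nq(\delta_1\delta_2)^\beta$. If $p<p^*$, then $\nu=1$ and $\sigma^2\lesssim q\delta_1^\beta(n\delta_2^\beta+n^{2\gamma})$. Both bounds are at most $u^2$.

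*The case $T_1>\lambda_1$.* By Lemma 3, $\mathrm P(G)\lesssim(p/q)q^{4\gamma}T_1^{-4}\le p^{4\gamma}T_1^{-4}$. We also have $w\le C(T_1+p^\gamma)$. When $q<p^*$, this follows from $p\le2p^*$. When $q\ge p^*$, either $\delta_2\le\delta_1$ and $w\le\lambda_1\le T_1$, or $\delta_2>\delta_1$ and $w\le T_2\le T_1\delta_1/\delta_2\le T_1$.

Thus (18) gives $\mathrm E\mathcal E^2\lesssim p^{4\gamma}$. If $\nu>1$, then $T_1/\delta_2\le p$, so $L^2p^{2-\alpha}\lesssim p^{4\gamma}$ as well. Therefore $\sigma^2\lesssim\nu p^{4\gamma}\le Cn^{4\gamma}\le Cu^2$. ■

## 3 Main results

We write $\|\cdot\|$ for the supremum over $(s,t)\in\mathbb R^2$. The first two theorems concern the estimators (2).

**Theorem 1** *Assume* (A1) *and* (A2) *with $r>2$, and let $0<a<1/2$. Then*
$$\max_{0\le k\le n^a}\Big(\|\widehat F_{k,n}-F^{(k)}\|+\|\widehat\varphi_{k,n}-\varphi_k\|\Big)=O\Big(\sqrt{\frac{\log n}n}\Big)\qquad a.s.$$

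**Proof:** For fixed $n$, let $D_\ell$ be the supremum of
$$\Big|\sum_{i\in I}\big(\mathbf 1\{U_i\le s,U_{i+k}\le t\}-\mathrm P(U_1\le s,U_{k+1}\le t)\big)\Big|$$
over $s,t$, $0\le k\le n^a$ and intervals $I\subset[1,\ell]$. Put $x=\sqrt{n\log n}$. We shall prove, for large $n$, that
$$\mathrm P(D_n>Cx)\le Cn^{-c}. \tag{19}$$
The Borel–Cantelli lemma along $n=2^h$ then gives the rate for $\widehat F_{k,n}$. The case $k=0$ covers $F_n$, and the rate for $\widehat\varphi_{k,n}$ follows.

First fix $\delta$ and $\theta=(s,t,k)$. Let $W_i$ be the centered version of $\chi_{s,\delta}(U_i)\chi_{t,\delta}(U_{i+k})$, and let $M_J(\theta)=\max_{I\subset J}|\sum_{i\in I}W_i|$. The $W_i$ are associated. Applying (7) to the values of the ramps gives, with $\phi_0=1$,
$$\mathrm{Cov}(W_1,W_{j+1})\le2\phi_j+\phi_{|j-k|}+\phi_{j+k}.$$
Split $S=\sum_{i\le2n}W_i$ into sums $Z_b$ over blocks of length $p_0=\lceil n^{a'}\rceil$, where $a<a'<1/2$ and the last block may be shorter. By Lemma 1, $\mathrm{Var}\,S\le Cn$ and
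$$V:=\sum_{b<b'}\mathrm{Cov}(Z_b,Z_{b'})\le C\frac n{p_0}\sum_{j\ge0}\min(j+k,p_0)\,\phi_j\le Cn^{1-c}.$$

Let $S^*$ be the sum of independent copies of the $Z_b$. Newman's inequality [11] states that $|\mathrm Ee^{izS}-\mathrm Ee^{izS^*}|\le z^2V$. Fourier inversion, for a smooth function lying between $\mathbf 1_{[-1/2,1/2]}$ and $\mathbf 1_{(-1,1)}$, and Bernstein's inequality give
$$\mathrm P(|S|\ge x)\le\mathrm P(|S^*|>x/2)+CVx^{-2}\le2e^{-cx^2/(n+p_0x)}+Cn^{-c}\le Cn^{-c}.$$
By the maximal inequality of Newman and Wright [12], $\mathrm P(\max_{j\le 2n}|\sum_{i\le j}W_i|\ge y)\le2\mathrm P(|S|\ge y-\sqrt{2\,\mathrm{Var}\,S})$. Consequently $\mathrm P(M_{[1,2n]}(\theta)>4x)\le n^{-\varepsilon}$ for small $\varepsilon$ and large $n$, uniformly in $\delta$ and $\theta$.

Now fix an integer $m$ and put $\ell_j=\lceil n^{(1+j/m)/2}\rceil$, $0\le j\le m$. At stage $j\ge1$, take $\delta=\sqrt n/\ell_j$ and let $s,t$ range over $\delta\mathbb Z\cap[-1,2]$. Enclosing indicators between ramps gives
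$$D_{\ell_j}\le\max_\theta M_{[1,\ell_j]}(\theta)+C\sqrt n.$$
Since ramps are averages of indicators, we also have $\max_\theta M_{[1,\ell_{j-1}]}(\theta)\le D_{\ell_{j-1}}$.

Apply Lemma 2 with $p=\ell_{j-1}$ and $L=2/\delta$. For suitable constants $C_j$, the numbers $\pi_j=(n/\ell_j)\mathrm P(D_{\ell_j}>C_jx)$ satisfy $\pi_0=0$ and
$$\pi_j\le Cn^\varepsilon\big(\pi_{j-1}+n^{2-\alpha+1/m}\big).$$
Choosing $m$ and then $\varepsilon$ so that $1/m+m\varepsilon<\alpha-2$ proves (19). ■

**Theorem 2** *Assume* (A1) *and* (A2) *with $r>2$, and let $\varepsilon>0$. Almost surely, uniformly in $1\le q\le\sqrt n$,*
$$\|\widehat\Sigma_{q,n}-\Sigma\|=O\Big(n^\varepsilon\big(\sqrt{q/n}+n^{(2-r)/4}\big)+q^{1-r/2}\log(2q)\Big).$$
*In particular, $\widehat\Sigma_{q_n,n}$ is uniformly strongly consistent whenever $q_n\to\infty$ and $q_n\le\sqrt n$. If $r\ge3$ and $q_n=\lfloor n^{1/(r-1)}\rfloor$, its error is almost surely $O(n^{-(r-2)/(2r-2)+\varepsilon})$.*

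**Proof:** The last term bounds $\sum_{k>q}\phi_k$, by Lemma 1. For the random part, work with the $U_i$ and let $f=\mathbf 1_{[0,s]}$, $g=\mathbf 1_{[0,t]}$ and $S_n=S_{[1,n]}$. Then
$$\begin{aligned}\widehat\varphi_{k,n}-\varphi_k={}&\frac1{n-k}\sum_{i\le n-k}\big(\bar f(U_i)\bar g(U_{i+k})-\varphi_k\big)+t\Big(\frac{S_{[1,n-k]}(f)}{n-k}-\frac{S_n(f)}n\Big)\\&+s\Big(\frac{S_{[k+1,n]}(g)}{n-k}-\frac{S_n(g)}n\Big)-\frac{S_n(f)S_n(g)}{n^2}.\end{aligned}$$
Let $\omega\prec\sqrt q+n^\gamma$ be the left side of (15) for $\delta=1$, and let $\Omega=\Omega_n^*(1)\prec\sqrt n$. Summed over $k\le q$, the last three terms are at most $C(q\omega/n+q^2\Omega/n^2+q\Omega^2/n^2)$ in absolute value.

For the first term, remove the monotone weights $1/(n-k)$ by Abel summation, and extend the range of $i$ to $[1,n]$. Its sum over $k\le q$ is then bounded by
$$\frac Cn\Big(\max_{m\le q}|R_{[1,n],m}(f,g)-\mathrm ER_{[1,n],m}(f,g)|+q\omega+\sum_{k\le q}k\phi_k\Big).$$
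Lemma 4 with $\delta_1=\delta_2=1$ now gives, for $q\le\sqrt n$,
$$\Big\|\sum_{k\le q}(\widehat\varphi_{k,n}-\varphi_k)\Big\|\prec\sqrt{q/n}+qn^{\gamma-1}+n^{2\gamma-1}\le C\big(\sqrt{q/n}+n^{(2-r)/4}\big). \tag{20}$$
In the last inequality, the terms containing $\gamma$ are at most $\sqrt{q/n}$ if $r\ge3$, and at most $n^{(2-r)/4}$ if $r<3$.

The suprema in Lemmas 3 and 4 and in (15) increase with the sample size and with $q$. So the almost sure statement follows from the Borel–Cantelli lemma, applied to these suprema with $n$ and $q$ powers of two. ■

We come to the main theorem.

**Theorem 3** *Let $r>2$, let $\rho$ be given by (3), and let $\varepsilon>0$. Then*
$$\sup_{\mathrm P\in\mathcal P(r,B)}\mathrm P\big(\|\widetilde\Gamma_n-\Gamma\|>n^{-\rho+\varepsilon}\big)\le Cn^{-c}.$$
*Moreover, $\|\widetilde\Gamma_n-\Gamma\|=O(n^{-\rho+\varepsilon})$ almost surely under every law in $\mathcal P(r,B)$.*

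**Proof:** Since $\|F_n-F\|\le\Omega_n^*(1)/n\prec n^{-1/2}$, it suffices to consider $\widetilde\Sigma_n$. Note that $2\rho\le\alpha-2$. Equivalently, $n^{2\gamma}\le n^{1-\rho}$, or $2\rho/\beta\le\alpha/2$.

Up to sign, $\Delta_{s,i}$ is an average of indicators of intervals of probability at most $\min(1,B2^{-i})$. For a pair $(i,j)$, let $\delta_1$ and $\delta_2$ be the least dyadic numbers not below $\min(1,B2^{-i})$ and $\min(1,B2^{-j})$. By bilinearity, a bound for all pairs $\mathbf 1_A(U),\mathbf 1_{A'}(U)$ with $|A|\le\delta_1$ and $|A'|\le\delta_2$ also holds for $\Delta_{s,i}(X),\Delta_{t,j}(X)$, uniformly in $s,t$.

*The random error.* Let $q=q_{ij}$. For such a pair of indicators, $\sum_{k\le q}\widetilde\varphi_{k,n}$ differs from $R_{[1,n'],q}/n'$ only through the empirical centering. The difference is at most
$$\frac{Cq}{n^2}\,\Omega_n^*(\delta_1)\Omega_n^*(\delta_2)\prec\frac q{n^2}\Big(\sqrt{n\delta_1^\beta}+n^\gamma\Big)\Big(\sqrt{n\delta_2^\beta}+n^\gamma\Big)\le\frac{Cu}n,$$
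with $u$ as in Lemma 4. By (5),
$$q(\delta_1\delta_2)^\beta\le Cn^{1-2\rho},\qquad q(\delta_1\vee\delta_2)^\beta\le Cn^{1-\rho},$$
and hence $u\le Cn^{1-\rho}$.

Write $\varphi_k^{ij}=\mathrm{Cov}(\Delta_{s,i}(X_1),\Delta_{t,j}(X_{k+1}))$. There are $O(\log^2n)$ pairs $(i,j)$, so Lemma 4 gives
$$\Big\|\widetilde\Sigma_n-\sum_{i,j}\sum_{k\le q_{ij}}\varphi_k^{ij}\Big\|\prec n^{-\rho}.$$
As in Theorem 2, the Borel–Cantelli lemma along powers of two gives the corresponding almost sure bound.

*The deterministic error.* By Lemma 1, $\sum_{k>n'}\phi_k\le Cn^{-\rho}\log n$. Also $\sum_{i\le j_n}\Delta_{s,i}=\chi_{s,2^{-j_n}}$, so $|\varphi_k-\sum_{i,j}\varphi_k^{ij}|\le Cn^{-2}$ for every $k$. It remains to bound the omitted lags $q_{ij}<k\le n'$.

Divide these lags into $O(\log n)$ intervals $K\subset(\ell/2,\ell]$, with $q_{ij}<\ell\le n$. It is enough to prove that $b:=|\sum_{k\in K}\varphi_k^{ij}|\le Cn^{-\rho+3\varepsilon}$ for arbitrary $\varepsilon>0$. By (7) and (A2),
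$$b\le\frac{C\ell^{1-r}}{\delta_1\delta_2}. \tag{21}$$
By (5), at least one of the following cases occurs.

*Case 1: $\ell\ge n^{1-2\rho}2^{\beta(i+j)}$.* Then (21) gives $b\le C\ell^{1-r}(\ell n^{2\rho-1})^{1/\beta}$. This is a power of $\ell$, so it is largest at an endpoint of $[n^{1-2\rho},n]$. The exponents of $n$ at the two endpoints satisfy
$$-(r-1)(1-2\rho)\le-\rho,\qquad 1-r+2\rho/\beta\le1-r/2\le-\rho.$$
The first inequality is equivalent to $\rho\le(r-1)/(2r-1)$. Hence $b\le Cn^{-\rho}$.

*Case 2: $\ell\ge n^{1-\rho}2^{\beta\min(i,j)}$.* By symmetry, suppose that $i\le j$, so that $\delta_1\ge\delta_2$. Put $\lambda=\sqrt{\ell\delta_1^\beta}$, and note that $\lambda^2\ge n^{1-\rho}$. Let $W=\Omega^*_{2\ell}(\delta_1)$. By Lemma 3, $W\lhd(\lambda,\ell^\gamma)$.

For a pair of indicators as above, $\ell$ times the sum of the covariances over $K$ is a difference of two expectations $\mathrm ER_{[1,\ell],m}$ with $m\le\ell$. Use the first bound of (16) where $W\le Cn^\varepsilon\lambda$, and the third bound elsewhere. By (12),
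$$\mathrm E|R_{[1,\ell],m}|\le Cn^\varepsilon\lambda\ell\delta_2+C(\log n)\,\mathrm E[W^2;\,W>Cn^\varepsilon\lambda]\le Cn^{3\varepsilon}\big(\lambda\ell\delta_2+\ell^{4\gamma}\lambda^{-2}\big).$$
Since $\ell^{4\gamma-1}\lambda^{-2}\le n^{4\gamma-2+\rho}\le n^{-\rho}$, we obtain
$$b\le Cn^{3\varepsilon}(\lambda\delta_2+n^{-\rho}). \tag{22}$$
The minimum of two numbers is at most their geometric mean, so (21) and (22) give $b\le Cn^{3\varepsilon}(n^{-\rho}+\sqrt Q)$, where
$$Q=\frac{\lambda\ell^{1-r}}{\delta_1}=\ell^{3/2-r}\delta_1^{\beta/2-1}\le\ell^{3/2-r}\big(\ell n^{\rho-1}\big)^{1/\beta-1/2}.$$

We check that the right side is at most $n^{-2\rho}$ at both endpoints of $[n^{1-\rho},n]$. At $\ell=n^{1-\rho}$, this amounts to $\rho\le(2r-3)/(2r+1)$. That fraction is the mediant of the two fractions in (3), so it is at least their minimum. At $\ell=n$, it amounts to $\rho(3/2+1/\beta)\le r-3/2$, and indeed
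$$\rho\Big(\frac32+\frac1\beta\Big)\le\frac{3(\alpha-2)}4+\frac\alpha4=\alpha-\frac32.$$
Thus $b\le Cn^{-\rho+3\varepsilon}$ in this case too. ■

## 4 Two examples

Each branch of (3) is forced by a simple associated sequence. In both examples the $X_i$ are nondecreasing functions of independent variables, and so are associated [5].

**Example 1.** Let $\zeta_i,\zeta_i'$ be independent standard normal variables. Put $m=\lceil n^{1/(2r-1)}\rceil\ge2$, $\tau=m^{-r}/4$ and
$$X_i=\sqrt{1-\tau}\,\zeta_i+\sqrt{\tau/m}\,\sum_{j=1}^m\zeta'_{i+j}.$$
The marginal law is standard normal, and the covariance at lag $k\ge1$ is $c_k=\tau(1-k/m)_+\le k^{-r}$. So the law belongs to $\mathcal P(r,B)$. Since $\varphi_k(0,0)=\arcsin(c_k)/(2\pi)$,
$$\Gamma(0,0)\ge\frac14+\frac{\tau(m-1)}{2\pi}\ge\frac14+c\,n^{-(r-1)/(2r-1)}.$$

**Example 2.** Fix $\ell\ge2$ and $\delta=a\ell^{-r/4}$, where $0<a\le1/2$ and $a^4(r/e)^r\le1$. Take the following independent variables: $V_i$ uniform on $[-1/2,1/2]$; a fair sign $Z_1$; and $\eta_i$ equal to $-1,0,1$ with probabilities $1/(2\ell)$, $1-1/\ell$, $1/(2\ell)$. Define $Z_{i+1}=\mathrm{sign}(Z_i+2\eta_{i+1})$ and
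$$X_i=\begin{cases}V_i,&|V_i|>\delta,\\ (V_i+\delta Z_i)/2,&|V_i|\le\delta.\end{cases}$$
This sequence is stationary, with uniform marginals. Given the chain $Z$, the $X_i$ are independent, with $\mathrm E(X_i\mid Z)=\delta^2Z_i$ and $\mathrm P(X_i\le0\mid Z)=1/2-\delta Z_i$. Hence
$$\mathrm{Cov}(X_1,X_{k+1})=\delta^4(1-1/\ell)^k\le k^{-r},\qquad\varphi_k(0,0)=\delta^2(1-1/\ell)^k.$$
So the law belongs to $\mathcal P(r,B)$, and $\Gamma(0,0)=1/4+2\delta^2(\ell-1)\ge1/4+a^2\ell^{1-r/2}$.

**Theorem 4** *Let $B\ge2$.*

(a) *If $r\ge2$, there is $c>0$ such that, for all $n\ge2$ and every estimator $T_n=T_n(X_1,\dots,X_n)$,*
$$\sup_{\mathrm P\in\mathcal P(r,B)}\mathrm P\big(|T_n-\Gamma(0,0)|\ge cn^{-\rho}\big)\ge\frac1{11}.$$

(b) *If $r\ge3$ and $\varepsilon>0$, there is $c>0$ such that, for all large $n$ and every $1\le q<n$,*
$$\sup_{\mathrm P\in\mathcal P(r,B)}\mathrm P\big(|\widehat\Sigma_{q,n}(0,0)-\Sigma(0,0)|\ge n^{-(r-2)/(2r-2)-\varepsilon}\big)\ge c.$$

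**Proof:** (a) We use Le Cam's two-point argument. Suppose that two laws of $(X_1,\dots,X_n)$ have overlap $\int\min(d\mathrm P_0,d\mathrm P_1)\ge1/(2e)$, and that their values of $\Gamma(0,0)$ differ by $2h$. Then, under one of them, the error of $T_n$ is at least $h$ with probability at least $1/(4e)>1/11$. In both comparisons below, $\mathrm P_0$ is the law of an independent sequence, for which $\Gamma(0,0)\le1/4$.

First compare Example 1 with independent standard normal variables. Write the eigenvalues of its $n\times n$ covariance matrix as $1+\lambda_j$. Then $\sum_j\lambda_j^2\le2nm\tau^2\le1/8$. The Kullback–Leibler divergence is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))\le1/16$, so the overlap exceeds $3/4$ by Pinsker's inequality. This gives the lower bound $cn^{-(r-1)/(2r-1)}$.

Next compare Example 2, for $\ell=n$, with the independent sequence obtained by setting $Z_i\equiv1$. The latter has density at most $2$. The overlap is at least
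$$\mathrm P(Z_1=\dots=Z_n=1)\ge\tfrac12(1-1/n)^{n-1}\ge1/(2e).$$
This gives the lower bound $cn^{-(r-2)/2}$.

(b) Put $\rho_0=(r-2)/(2r-2)$. If $q<n^{1/(r-1)-\varepsilon}$, use Example 2 with $\ell=2q$. Then
$$\sum_{k>q}\varphi_k(0,0)\ge cq^{1-r/2}\ge cn^{-\rho_0+\varepsilon/2},$$
whereas the random error is $\prec n^{-\rho_0}$ by (20). The claim follows in this case.

For the remaining $q$, use independent standard normal variables. Then $\Sigma=0$, and $\widehat\Sigma_{q,n}(0,0)$ is a quadratic polynomial in the independent symmetric variables $Y_i=\mathbf 1\{X_i\le0\}-1/2$. If $q\le n/4$, the coefficient of $Y_iY_{i+k}$ for $1\le k\le q$ is $1/(n-k)-2q/n^2\ge1/(2n)$. If $q>n/4$, the mean of the polynomial is $-q/(4n)<-1/16$. In both cases its $L^2$ norm is at least $c\sqrt{q/n}\ge cn^{-\rho_0-\varepsilon/2}$. By Bonami's inequality [1], its $L^4$ norm is at most three times its $L^2$ norm. The Paley–Zygmund inequality completes the proof. ■

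For $r=2$, part (a) shows that no estimator is consistent uniformly over $\mathcal P(2,B)$, so the condition $r>2$ in Theorem 3 cannot be weakened. For $r=4$, the best exponent of the truncated series is $1/3$, while the estimator (6) attains the minimax exponent $3/7$.
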